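\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newenvironment{proofof}[1]{\begin{proof}[\normalfont\bfseries Proof of #1]}{\end{proof}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Vs}{V_m^\star}

\begin{document}

\begin{frontmatter}

\title{On tie-breaking in compression learning and scenario based optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider learning algorithms that retain $d$ out of $m$ samples and reconstruct from them a hypothesis consistent with all $m$. If only one choice of the $d$ samples is ever possible, the error is known to be of order $1/m$. In general it can be of order $(\ln m)/m$. We ask how much of this difference can be recovered by breaking ties well. We first show that the best choice has error $O((\ln m)^{1-1/d}/m)$, without any stability or non-degeneracy assumption. For every $d\ge 2$, one reconstruction map and one distribution attain this order at all large sample sizes, and the bounds match up to universal constants in $m$, $d$ and the confidence level. We then show that the logarithm disappears if the hypotheses have finite VC dimension $v$: for fixed $d$ and fixed confidence, the optimal order is $v^{1-1/d}/m$. Both rates can be achieved by a rule that knows the distribution but not the target. In contrast, for $d\ge2$, no distribution free rule improves on the classical order in the worst case, even if it knows the target.
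\end{abstract}

\end{frontmatter}

\section{Introduction}
Decisions under uncertainty often have to be based on a finite record of observations. In scenario based optimization one enforces a constraint for each observation and seeks a bound on the probability that a new observation violates the resulting decision. Such bounds are available for convex programs \cite{CC06}, \cite{CG08} and also for non-convex ones \cite{CGR18}. Margellos, Prandini and Lygeros \cite{MPL} traced guarantees of this type to compression learning \cite{LW86}, \cite{FW95}. What matters is that, among $m$ samples, there are always $d$ that generate a hypothesis consistent with all of them.

Two versions of this property are distinguished in \cite{MPL}. If such a set of $d$ samples merely \emph{exists}, the error is at most of order $d\ln(m/d)/m$. If it is also \emph{unique}, the error follows a Beta distribution with mean $d/(m+1)$. Later work removed the logarithm under other structural conditions, notably stability \cite{BHMZ}, \cite{HK21}, \cite{CG23}, and sharp bounds are now known under several of them \cite{PT26}, \cite{Cal26}.

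When uniqueness fails, the algorithm has a choice, and different choices may generate very different hypotheses. The classical bound covers the worst of them. In optimization, uniqueness can usually be restored at no cost by a tie-breaking rule. It is natural to ask whether the same is true here. If we only know that compression sets exist, how accurate is the best one?

In this paper we answer this question. For fixed $d\ge2$ and fixed, sufficiently high confidence, the worst case order of the error is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Compression set & Error & Reference\\
\hline
arbitrary & $(\ln m)/m$ & \cite{FW95}\\
best distribution free rule & $(\ln m)/m$ & Theorem \ref{thm:free}\\
best & $(\ln m)^{1-1/d}/m$ & Theorems \ref{thm:upper}, \ref{thm:lower}\\
best, VC dimension $v$ & $v^{1-1/d}/m$ & Theorems \ref{thm:vc}, \ref{thm:vclower}\\
unique & $1/m$ & \cite{MPL}\\
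\hline
\end{tabular}
\end{center}
For $d=1$ the best compression set obeys exactly the bound that holds under uniqueness. To our knowledge, the classical bound was the only one previously available under existence alone. The closest earlier result is that of Hanneke and Kontorovich \cite{HK19}. They also fix the reconstruction map and optimize over the selection rule, but in the agnostic setting and among distribution free rules, and they find that the logarithm is necessary there.

The paper is organized as follows. Section \ref{sec:learning} formulates the problem and gives the upper bounds. Section \ref{sec:limits} gives the lower bounds, and Section \ref{sec:opt} translates the results to optimization. Section \ref{sec:disc} discusses related work and the limits of our analysis, and Section \ref{sec:concl} concludes. Proofs are collected in one appendix per section.

\section{Learning results}\label{sec:learning}
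\subsection{Compression learning and tie-breaking}
We adopt the set-up of \cite{MPL}. Let $(\Delta,\mathcal D,\PP)$ be a probability space and $T\in\mathcal D$ a target concept. The samples $\delta_1,\delta_2,\ldots$ are i.i.d.\ with law $\PP$, and $\delta_i$ carries the label $\mathbf 1_T(\delta_i)$. The error of a hypothesis $H\in\mathcal D$ is $d_{\PP}(T,H)=\PP(T\triangle H)$. We write $[m]=\{1,\ldots,m\}$, and use $\Pr$ and $\EE$ for the samples together with any auxiliary randomization. As in \cite{MPL}, all sets and maps are assumed measurable.

Fix $d\ge1$ and a reconstruction map $G_d:[\Delta\times\{0,1\}]^d\to\mathcal D$ that does not depend on the order of its arguments. For a set $I$ of $d$ indices let
\[
H_I=G_d\big(\{(\delta_i,\mathbf 1_T(\delta_i))\}_{i\in I}\big),\qquad E_I=T\triangle H_I,\qquad V_I=\PP(E_I).
\]

\begin{definition}[Compression set]
Let $U$ be a finite set of indices. A set $I\subseteq U$ with $|I|=d$ is a compression set of $U$ if $\delta_i\notin E_I$ for all $i\in U$.
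\end{definition}

\begin{assumption}\label{ass}
For every $m\ge d$, with probability one, $[m]$ has a compression set.
\end{assumption}

This is the consistency requirement in Assumption 1 of \cite{MPL}. It implies that, with probability one, every finite set of at least $d$ indices has a compression set.

\begin{definition}[Tie-breaking rule]
A tie-breaking rule is a possibly randomized map that takes $m$ labeled samples and returns one of their compression sets. It is distribution free if it does not depend on $\PP$. It may depend on $G_d$ and $T$.
\end{definition}

By Theorem 5 of \cite{FW95}, the output $I$ of any tie-breaking rule satisfies
\begin{equation}\label{eq:FW}
\Pr\{V_I>\epsilon\}\le\binom md(1-\epsilon)^{m-d}.
\end{equation}
If the compression set is almost surely unique for every $m$, Theorem 3 of \cite{MPL} gives instead
\begin{equation}\label{eq:beta}
\Pr\{V_I>\epsilon\}=\sum_{i=0}^{d-1}\binom mi\epsilon^i(1-\epsilon)^{m-i}.
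\end{equation}
Throughout the paper $1-\beta$ is the confidence level, and
\[
\ell=\ln\frac{em}{d},\qquad b=\ln\frac1\beta .
\]
Thus \eqref{eq:FW} certifies an error of order $(d\ell+b)/m$, and \eqref{eq:beta} one of order $(d+b)/m$. We study the smallest error that tie-breaking can achieve,
\[
\Vs=\min\{V_I:\ I\text{ is a compression set of }[m]\}.
\]

The choice can matter even when $d=1$. Let $\PP$ be uniform on $T=\Delta=[n]$, and let the point $i$ generate the hypothesis $\Delta\setminus\{i+1\}$. The largest sample always forms a compression set. Take $m=\lceil\frac12n\ln n\rceil$. With probability tending to one, the points $1$ and $n$ are observed and some other point is not. There is then a compression set with error $1/n\sim(\ln m)/(2m)$, and another with error zero.

\subsection{The best compression set}
The proof of \eqref{eq:FW} involves a single sample size. To do better we use Assumption \ref{ass} at sample sizes much larger than $m$.

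\begin{proposition}\label{prop:search}
Consider Assumption \ref{ass}. Let $m\ge d$, $k\ge1$ and $M\ge m+k$ be integers with $(d-1)k<m$. Then, for any $\epsilon\in(0,1)$,
\begin{align}
\Pr\{\Vs>\epsilon\}\le{}&\prod_{r=0}^{k-1}\bigg[1-\Big(\frac{m-(d-1)k}{M-r}\Big)^d\bigg]\nonumber\\
&+\binom Md\sum_{i=0}^{k-1}\binom{M-d}{i}\epsilon^i(1-\epsilon)^{M-d-i}.\label{eq:search}
\end{align}
\end{proposition}

In the proof, the $m$ samples are hidden at random positions among $M$. We compress the larger collection, discard an auxiliary sample that the compression set uses, and repeat. The first term of \eqref{eq:search} bounds the probability that $k$ attempts produce no compression set made of original samples. The second term is the bound of Theorem 4 in \cite{MPL} for $k-1$ discarded samples. Balancing the two leads to the rate
\begin{equation}\label{eq:rho}
\rho(m,\beta)=\frac{d\,\ell^{\,1-1/d}\,b^{1/d}+b}{m}.
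\end{equation}

\begin{thm}\label{thm:upper}
Consider Assumption \ref{ass}. For any $m\ge d$ and $\beta\in(0,1/e]$,
\[
\Pr\{\Vs>64\,\rho(m,\beta)\}\le\beta .
\]
If $d=1$, then $\Pr\{\Vs>\epsilon\}\le(1-\epsilon)^m$ for all $\epsilon\in(0,1)$.
\end{thm}

Theorem \ref{thm:upper} replaces the logarithm $\ell$ in the classical bound by a weighted geometric mean of $\ell$ and $b$. For $d=1$ it recovers the right-hand side of \eqref{eq:beta} without uniqueness.

\subsection{Hypotheses with finite VC dimension}
The VC dimension of a family of sets is the largest number of points on which the family cuts out every subset. Finite VC dimension does not remove the logarithm for an arbitrary compression set: the hypotheses in the example above have VC dimension one. We show that it does remove it for the best one. The main step is to count the ways in which additional samples can create an accurate compression set.

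\begin{definition}[Critical set]
Fix $m\ge d$ and $\epsilon>0$. A finite index set is solved if it has a compression set $I$ with $V_I\le\epsilon$. A non-empty finite set $A\subset\{m+1,m+2,\ldots\}$ is critical if $[m]\cup A$ is solved, while $[m]\cup A'$ is not solved for any proper subset $A'$ of $A$.
\end{definition}

\begin{proposition}\label{prop:critical}
Let $Q$ be the union of the critical subsets of $\{m+1,\ldots,m+n\}$. Then
\[
\EE|Q|\le d\,\frac nm\Big(1+\frac nm\Big)^{d-1}.
\]
\end{proposition}

For given $d$, this bound depends only on the ratio $n/m$. We shall see that, if $\Vs>\epsilon$, some hypothesis with error above $\epsilon$ makes all its mistakes on the additional samples inside $Q$. A VC argument can then be run on the small set $Q$ in place of the whole sample.

\begin{thm}\label{thm:vc}
Consider Assumption \ref{ass}, and suppose that the hypotheses generated by $G_d$ form a family with VC dimension at most $v$, where $v\ge1$. There is a universal constant $C$ such that, for any $m\ge d$ and $\beta\in(0,1)$,
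\[
\Pr\bigg\{\Vs>C\,\frac{d\,v^{1-1/d}}{m}\Big(\ln^2d+\frac1\beta\Big)\bigg\}\le\beta .
\]
\end{thm}

Identifying the best compression set requires both $\PP$ and $T$. In the usual learning situation, $\PP$ alone is enough to do almost as well.

\begin{cor}\label{cor:marginal}
Let $\mathcal C\subseteq\mathcal D$, and suppose that every list of at least $d$ points, labeled by a member of $\mathcal C$, has a compression set. There is a tie-breaking rule that depends on $\PP$ but not on $T$, whose output $I$ satisfies
\[
\Pr\Big\{V_I>\Vs+C\,\frac{d+b}{m}\Big\}\le\beta
\]
for all $T\in\mathcal C$, $m\ge d$ and $\beta\in(0,1)$. Here $C$ is a universal constant.
\end{cor}

The rates of Theorems \ref{thm:upper} and \ref{thm:vc} can therefore be reached without any additional labels.

\section{Limits of tie-breaking}\label{sec:limits}
\subsection{A family of reconstruction maps}\label{sec:construction}
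All our lower bounds come from one construction. In this section $d\ge2$ and $T=\Delta$, so labels can be omitted. We specify $G_d$ by giving, for every multiset $B$ of $d$ points, the set $E(B)=\Delta\setminus G_d(B)$ of rejected points.

\begin{definition}[Block]
A block is a finite set $Z$ with two non-empty families $\mathcal F$ and $\mathcal G$ of $d$-element subsets, each with at most $4^{d-1}$ members, such that every subset of $Z$ contains a member of $\mathcal F$ or is disjoint from a member of $\mathcal G$.
\end{definition}

The simplest example is the \emph{flat} block, in which $|Z|=2d-1$ and both families consist of all $d$-element subsets.

Fix a block and a non-empty set of positive integers, called levels. The space $\Delta$ consists of a spare point $o$ and, for each level $j$, the following distinct points:
\begin{itemize}
\item a \emph{key} and a \emph{switch};
\item $d-1$ registers, each made of $4^j$ \emph{symbols};
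\item $j$ copies of the block.
\end{itemize}
The switch and the symbols are the \emph{control points} of the level. Number them $1,\ldots,L_j$, where $L_j=1+(d-1)4^j$. A \emph{word} consists of one symbol from each register. A \emph{pattern} is the union of one member of $\mathcal G$ from each of the $j$ blocks, so it has $dj$ points. There are $4^{j(d-1)}$ words and at most that many patterns. We may therefore assign a pattern to each word so that every pattern occurs. The use of sample points as code symbols follows \cite{HK19}.

Define $E(B)$ as follows.
\begin{enumerate}
\item[(a)] Suppose $B$ contains a key, and let $j$ be the highest level of a key in $B$. Let $A$ be the set of numbers of the control points of level $j$ in $B$. If $A=\emptyset$, put $i=1$. Otherwise let $i$ be the smallest integer above $\min A$ that is not in $A$, with $L_j+1$ read as $1$. Reject control point $i$ of level $j$ and all keys of higher levels.
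\item[(b)] If $B$ consists of the switch and a word of level $j$, reject the pattern of that word and all keys of higher levels.
\item[(c)] If $B$ is a member of $\mathcal F$ in a block of level $j$, reject all keys of higher levels.
\item[(d)] In all other cases, reject all keys.
\end{enumerate}

\begin{proposition}\label{prop:construction}
Every finite multiset $S$ of at least $d$ points of $\Delta$ has a compression set. Suppose in addition that $S$ contains
\begin{enumerate}
\item[1)] the key and all control points of level $J$,
\item[2)] no key and no switch of a level above $J$, and
\item[3)] no member of $\mathcal F$ in a block of level $J$ or above.
\end{enumerate}
Then every compression set of $S$ rejects a pattern of level $J$.
\end{proposition}

In particular, Assumption \ref{ass} holds for every $\PP$. The construction also explains the exponent $1-1/d$. Suppose each block point of level $J$ has probability $s/m$. Condition 3) is likely at that level if $s$ is a small multiple of $J^{-1/d}$. A pattern then has probability of order $dJ^{1-1/d}/m$, and condition 1) allows $J$ to be of order $\ell$.

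\subsection{Lower bounds}
\begin{thm}\label{thm:lower}
There are universal constants $c,C_0,C_1>0$ with the following property. Let $d\ge2$, and let $G_d$ be built from the flat block with levels $1,2,\ldots$. There is a probability measure $\PP$ such that
\[
\Pr\{\Vs\ge c\,\rho(m,\beta)\}>\beta
\]
whenever $m\ge C_0\,d\ln^2d$ and $C_1\le b\le m$.
\end{thm}

Neither $G_d$ nor $\PP$ depends on $m$ or $\beta$. Thus Theorem \ref{thm:upper} is optimal up to a universal constant, even as an asymptotic statement about a fixed problem. In particular, no tie-breaking rule for this problem satisfies the bound in \eqref{eq:beta} for all $m$, even if $d$ is replaced there by a larger constant. A different block gives the counterpart of Theorem \ref{thm:vc}.

\begin{thm}\label{thm:vclower}
For any $d\ge2$ and $v\ge1$ there is a map $G_d$ that satisfies Assumption \ref{ass} for every $\PP$, and whose hypotheses have VC dimension at most $v$, with the following property. For every sufficiently large $m$ there is a $\PP$ such that
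\[
\Pr\Big\{\Vs\ge\frac{d\,v^{1-1/d}}{8m}\Big\}\ge\frac9{10}.
\]
\end{thm}

At fixed confidence, Theorem \ref{thm:vc} is therefore optimal in $m$ and $v$, and optimal in $d$ up to a factor $\ln^2d$. Finally, the dependence on $\PP$ in Corollary \ref{cor:marginal} cannot be avoided.

\begin{thm}\label{thm:free}
Let $G_d$ and $C_0$ be as in Theorem \ref{thm:lower}, and let $m\ge C_0\,d\ln^2d$. For every distribution free tie-breaking rule there is a $\PP$ under which its output $I$ satisfies
\[
\Pr\Big\{V_I>\frac{d\,\ell}{320\,m}\Big\}\ge\frac1{20}.
\]
\end{thm}

For this map, a compression set with error $O(\rho(m,\beta))$ is present with confidence $1-\beta$ under every distribution, but the samples alone do not reveal which one it is.

\section{Connection to optimization}\label{sec:opt}
Consider an uncertain constraint $g(x,\delta)\le0$ on a decision $x\in\mathcal X\subseteq\mathbb R^{n_x}$. Following Section 3.1 of \cite{MPL}, let $x_d:\Delta^d\to\mathcal X$ be a procedure that computes a decision from $d$ scenarios, regardless of their order. It may be, for example, a local solver or a feasibility heuristic. Call $x_I=x_d(\{\delta_i\}_{i\in I})$, with $I\subseteq[m]$ and $|I|=d$, \emph{admissible} if it satisfies all $m$ sampled constraints. With $T=\Delta$ and $H_I=\{\delta:g(x_I,\delta)\le0\}$, admissible decisions correspond to compression sets, and $V_I$ is the probability of constraint violation.

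\begin{cor}\label{cor:opt}
Suppose that, for every $m\ge d$, an admissible decision exists with probability one, and let $\beta\in(0,1/e]$.
\begin{enumerate}
\item[1)] With probability at least $1-\beta$, some admissible decision has violation probability at most $64\rho(m,\beta)$.
\item[2)] If $g(\cdot,\delta)$ is affine, the same holds with the bound of Theorem \ref{thm:vc} for $v=n_x+1$.
\item[3)] The lower bounds of Theorems \ref{thm:lower} and \ref{thm:free} are attained by problems in which $\mathcal X=[0,1]^2$, $g(\cdot,\delta)$ is convex, and all feasibility regions have non-empty interior.
\end{enumerate}
\end{cor}

Part 3) does not conflict with the scenario approach \cite{CG08}. There, $x_d$ returns the unique minimizer of a fixed objective, so all admissible decisions coincide. For a general solver, linearity of the constraints still ensures an admissible decision with violation $O(1/m)$, whereas convexity does not.

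\section{Discussion}\label{sec:disc}
Earlier improvements of \eqref{eq:FW} restrict the compression scheme. The bounds of \cite{BHMZ}, \cite{HK21}, \cite{CG23} require a rule whose output is unchanged when samples outside the selected set are deleted, and the bound of \cite{CG23} was shown to be tight in \cite{PT26}. Several compression sets are allowed in \cite{Ber25} and \cite{Cal26}, and the latter shows that for LP-type problems non-uniqueness costs at most one more term in \eqref{eq:beta}. In both works, however, all compression sets of a sample generate the same hypothesis, so the selection does not affect the error. Theorems \ref{thm:upper} and \ref{thm:vc} need none of these conditions.

The order of \eqref{eq:FW} was shown to be tight for a specified scheme in \cite{FW95}. Logarithmic lower bounds that hold for every proper learner appear in \cite{BHMZ}, and they rely on the target being unknown. The agnostic bound of \cite{HK19} relies on unknown label noise. Theorem \ref{thm:free} holds with a known target and no noise, and Theorem \ref{thm:lower} holds even if the distribution is known as well.

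Several of our tools are borrowed. Proposition \ref{prop:critical} is a higher order variant of the double counting in the sampling lemma of \cite{GW01}. The proof of Theorem \ref{thm:vc} combines it with the random order argument for independent sets \cite{AS} and with chaining, as used for relative deviation bounds in \cite{LLS}. The block in Theorem \ref{thm:vclower} uses the tree structure of classes with VC dimension one \cite{BD15}.

Our bounds identify rates, and their constants have not been optimized. The gain of \eqref{eq:rho} over the classical bound is at most of order $(\ell/b)^{1/d}$, which is modest at practical sample sizes. We do not know whether the term $1/\beta$ in Theorem \ref{thm:vc} can be replaced by $\ln(1/\beta)$, or whether the term $\ln^2d$ is needed.

\section{Concluding remarks}\label{sec:concl}
We examined whether the uniqueness assumption of \cite{MPL} can be replaced by a good choice among compression sets. For $d=1$ it can. For $d\ge2$ the best choice saves a factor $(\ln m)^{1/d}$ and in general no more, while it removes the whole logarithm if the hypotheses have finite VC dimension. It remains open whether, for finite VC dimension and a known target, a distribution free rule can achieve the order $1/m$.

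\section*{Appendix A: Proofs of Section \ref{sec:learning}}

\begin{proofof}{Proposition \ref{prop:search}}
Draw $\delta_1,\ldots,\delta_M$ and, independently, a uniformly random $m$-element set $R\subseteq[M]$. The smallest error of a compression set of $R$ has the same law as $\Vs$.

Starting from $W_0=\emptyset$, perform rounds $r=0,\ldots,k-1$. In round $r$, let $I_r$ be the lexicographically first compression set of $[M]\setminus W_r$. Inspect its indices in increasing order, asking for each whether it lies in $R$. If all do, stop and declare success. Otherwise, end the round at the first index outside $R$, and add that index to $W_r$ to obtain $W_{r+1}$. Thus $|W_r|=r$ and $W_r\cap R=\emptyset$.

Condition on the samples and on the answers obtained before some inspection in round $r$. Then $R$ is uniform among the $m$-element sets that agree with these answers. Exactly the $r$ indices in $W_r$ are known to be outside $R$, and $y\le(d-1)k$ indices are known to be inside. The index to be inspected is not in $W_r$. It is therefore either known to lie in $R$, or it lies in $R$ with conditional probability
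\[
\frac{m-y}{M-r-y}\ge\frac{m-(d-1)k}{M-r}.
\]
It follows that the probability of $k$ failures is at most the product in \eqref{eq:search}.

If round $r$ succeeds, then $I_r\subseteq R\subseteq[M]\setminus W_r$. Hence $I_r$ is a compression set of $R$, and $E_{I_r}$ contains at most $k-1$ of the $M$ samples. Now fix a $d$-element set $I\subseteq[M]$ and condition on its samples. The number of other samples in $E_I$ is binomial with parameters $M-d$ and $V_I$. If $V_I>\epsilon$, this number is below $k$ with probability at most the sum in \eqref{eq:search}. A union bound over $I$ concludes the proof.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:upper}}
Put $\epsilon=64\rho(m,\beta)$. We may assume $\epsilon<1$. Since $\ell,b\ge1$, this implies $m>64d$.

Suppose first that $\ell\le12^db$. Then $\ell\le12\,\ell^{1-1/d}b^{1/d}$, so $m\epsilon/2\ge d\ell+b$. As $\binom md\le e^{d\ell}$, the right-hand side of \eqref{eq:FW} is at most $e^{d\ell-m\epsilon/2}\le\beta$.

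Suppose now that $\ell>12^db$, and set
\[
\lambda=\tfrac14(\ell/b)^{1/d}>3,\qquad M=\lfloor\lambda m\rfloor,\qquad k=\lceil\ell\rceil .
\]
Since $\ell>12$, we have $m/d=e^{\ell-1}\ge2k$. Hence $dk\le m/2$, $M\ge m+k$ and $M-d\ge\lambda m/2$, and Proposition \ref{prop:search} applies. The product in \eqref{eq:search} is at most
\[
\exp\big(-\ell(2\lambda)^{-d}\big)=\exp(-2^db)\le\beta/2 .
\]
For the second term, $\binom Md\le e^{d\ell}\lambda^d\le e^{2d\ell}$. If $X$ is binomial with parameters $M-d$ and $\epsilon$, then
\[
\Pr\{X\le k-1\}\le2^{k-1}\EE\,2^{-X}=2^{k-1}(1-\epsilon/2)^{M-d}\le e^{\ell-\lambda m\epsilon/4}.
\]
Since $\lambda m\epsilon\ge16d\ell$, the second term is at most $e^{-d\ell}\le\beta/2$. This proves the first statement.

For $d=1$, fix $0<\epsilon'<\epsilon<1$, take $k=\lfloor\epsilon'M\rfloor$ and let $M\to\infty$. The product in \eqref{eq:search} equals $\binom{M-k}{m}/\binom Mm$, which tends to $(1-\epsilon')^m$. The second term is $M$ times an exponentially small binomial tail, so it tends to zero. Letting $\epsilon'\uparrow\epsilon$ concludes the proof.
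\end{proofof}

\begin{proofof}{Proposition \ref{prop:critical}}
If $U$ is solved, let $X(U)$ be the set of $i\in U$ for which $U\setminus\{i\}$ is not solved. Otherwise let $X(U)=\emptyset$. A compression set $I$ of $U$ remains one after any index outside $I$ is deleted. Hence, if $V_I\le\epsilon$, then $X(U)\subseteq I$. In all cases $|X(U)|\le d$.

Fix a set $A$ of $j$ indices larger than $m$, and let $U=[m]\cup A$. If $A$ is critical, then $A\subseteq X(U)$. By exchangeability, all $j$-element subsets of $U$ are equally likely to be contained in $X(U)$. Therefore $A$ is critical with probability at most $\binom dj/\binom{m+j}{j}$, and
\[
\EE|Q|\le\sum_{j=1}^dj\binom nj\frac{\binom dj}{\binom{m+j}j}\le\sum_{j=1}^dj\binom dj\Big(\frac nm\Big)^j=d\,\frac nm\Big(1+\frac nm\Big)^{d-1}.\qedhere
\]
\end{proofof}

\begin{proofof}{Theorem \ref{thm:vc}}
We use two standard facts. By Sauer's lemma \cite{Sauer}, a family with VC dimension at most $v$ cuts out at most $(eq/v)^v$ subsets of any list of at most $q$ points, where $q\ge v$. This applies to the sets $E_I$, because taking the symmetric difference with $T$ preserves the VC dimension. By Hoeffding's inequality \cite{Hoeffding}, if $a\ge1$ items are drawn without replacement from a population of which half is marked, then fewer than $a/2-s$ marked items are drawn with probability at most $e^{-2s^2/a}$.

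Fix $\epsilon\in(0,1)$ and put $\Lambda=d\,v^{1-1/d}/m$. For $t\ge0$ define
\[
n_t=2^t\big\lceil m\big((ev)^{1/d}-1\big)\big\rceil,\qquad \sigma=1+\frac{n_0}m,\qquad x_t=\frac{n_t}{m\sigma}.
\]
Since $m\ge d$, we have $(ev)^{1/d}\le\sigma\le(ev)^{1/d}(1+1/d)$. Consequently
\begin{equation}\label{eq:sigma}
ev\le\sigma^d\le e^2v,\qquad x_t=2^t(1-1/\sigma)\ge2^{t-1}/d .
\end{equation}
Let $N_t=\{m+1,\ldots,m+n_t\}$, and let $Q_t$ be the union of the critical subsets of $N_t$. Fix a large integer $\tau$. For each $d$-element set $I\subseteq[m+n_\tau]$ and each $t\le\tau$, put
\[
Y_t(I)=\{i\in N_t:\delta_i\in E_I\},\qquad f_t(I)=|Y_t(I)|/n_t .
\]
We first identify three events that hold together with probability at least $1-\beta$.

\emph{First event: the sets $Q_t$ are small.} Since $1+n_t/m\le\sigma(1+x_t)$ and $dx_t\le(1+x_t)^d$, Proposition \ref{prop:critical} and \eqref{eq:sigma} give
\[
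\frac{\EE|Q_0|}{n_0}\le\frac{d\sigma^{d-1}}m\le e^2\Lambda,\qquad
\EE|Q_t|\le dx_t\sigma^d(1+x_t)^{d-1}\le e^2v(1+x_t)^{2d}.
\]
By Markov's inequality, with probability at least $1-\beta/2$,
\begin{equation}\label{eq:Q}
\frac{|Q_0|}{n_0}\le\frac{4e^2\Lambda}\beta,\qquad |Q_t|\le q_t:=\frac{2^{t+2}}{\beta}\,e^2v(1+x_t)^{2d}\quad\text{for all }t\ge1 .
\end{equation}

\emph{Second event: mistakes inside $Q_t$ split evenly.} Fix $1\le t\le\tau$ and set $h_t=v\ln(eq_t/v)+\ln(2^{t+2}/\beta)$. Permute the samples with indices in $N_t$ uniformly at random. This changes neither their joint law nor the family $\{E_I:I\subseteq[m+n_\tau]\}$, and $Q_t$ moves with the samples. Condition on the samples before the permutation, and suppose $|Q_t|\le q_t$.

At most $(eq_t/v)^v$ distinct sets $Y_t(I)$ are contained in $Q_t$. Consider one of them, of size $a$, and let $a'$ of its elements be moved into the first half $N_{t-1}$ of $N_t$. Except with probability $e^{-h_t}$ we have $2a'\ge a-\sqrt{2ah_t}$, which implies $\sqrt a\le\sqrt{2a'}+\sqrt{2h_t}$. Take a union bound over these sets and over $t$, and divide by $\sqrt{n_t}$. With probability at least $1-\beta/4$,
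\begin{equation}\label{eq:chain}
\sqrt{f_t(I)}\le\sqrt{f_{t-1}(I)}+\sqrt{2h_t/n_t}
\end{equation}
for all $I$ and $1\le t\le\tau$ such that $|Q_t|\le q_t$ and $Y_t(I)\subseteq Q_t$.

\emph{Third event: large errors are visible in $N_\tau$.} Given the samples in $I$, at least $n_\tau-d$ samples in $N_\tau$ are independent draws from $\PP$. If $V_I>\epsilon$, the probability that $f_\tau(I)<\epsilon/2$ is thus exponentially small in $n_\tau$. There are only polynomially many sets $I$. For $\tau$ large enough, with probability at least $1-\beta/4$, every $I$ with $V_I>\epsilon$ satisfies $f_\tau(I)\ge\epsilon/2$.

Suppose now that all three events occur and that $\Vs>\epsilon$, i.e., $[m]$ is not solved. Let $W$ consist of the largest element of each critical subset of $N_\tau$. If the largest element of a critical set lies in $N_t$, then so does the whole set. Hence $W\cap N_t\subseteq Q_t$.

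The set $U=[m]\cup(N_\tau\setminus W)$ is not solved. Otherwise, a minimal $A\subseteq N_\tau\setminus W$ with $[m]\cup A$ solved would be critical and would contain an element of $W$. By Assumption \ref{ass}, $U$ has a compression set $I$, and necessarily $V_I>\epsilon$. By consistency, $Y_t(I)\subseteq W\cap N_t\subseteq Q_t$ for every $t\le\tau$. Summing \eqref{eq:chain} and using \eqref{eq:Q}, we obtain
\begin{equation}\label{eq:sum}
\sqrt{\epsilon/2}\le\sqrt{f_\tau(I)}\le2e\sqrt{\Lambda/\beta}+\sum_{t\ge1}\sqrt{2h_t/n_t}.
\end{equation}

It remains to bound the series. The definition of $h_t$ gives $h_t\le2v\,[\,d\ln(1+x_t)+t+3+b\,]$. By \eqref{eq:sigma},
\[
\frac{2h_t}{n_t}\le4\Lambda\Big[\frac{\ln(1+x_t)}{x_t}+\frac{t+3+b}{2^{t-1}}\Big].
\]
At most $1+\log_2d$ indices $t\ge1$ have $x_t\le1$, and for these $\ln(1+x_t)/x_t\le1$. For the others, $\ln(1+x_t)/x_t\le x_t^{-1/2}$, which decays geometrically. Since $b\le1/\beta$, the right-hand side of \eqref{eq:sum} is at most $C'\sqrt\Lambda\,(\ln d+\beta^{-1/2})$ for a universal constant $C'$.

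Therefore \eqref{eq:sum} fails for $\epsilon=5C'^2\Lambda(\ln^2d+1/\beta)$. If this value is less than one, we conclude that $\Pr\{\Vs>\epsilon\}\le\beta$. If it is not, there is nothing to prove.
\end{proofof}

\begin{proofof}{Corollary \ref{cor:marginal}}
On $5d$ points, $\mathcal C$ induces at most $2^d\binom{5d}d\le(10e)^d<2^{5d}$ labelings. Its VC dimension is therefore less than $5d$. By \cite{Han16}, for any class with VC dimension $w$ there is a learner whose output has error $O((w+b)/m)$ with probability at least $1-\beta$, for every target in the class and every distribution. Let $\widehat T$ be its output on the $m$ samples, and select a compression set $I$ that minimizes $d_\PP(\widehat T,H_I)$. Two applications of the triangle inequality give $V_I\le\Vs+2d_\PP(T,\widehat T)$, which concludes the proof.
\end{proofof}

\section*{Appendix B: Proofs of Section \ref{sec:limits}}

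\begin{proofof}{Proposition \ref{prop:construction}}
We look for a $d$-element submultiset $B$ of $S$ such that $E(B)$ contains no point of $S$.

Suppose $S$ contains no key. If it contains a block point, choose any $B$ that includes this point. Then $B$ is of type (c) or (d) and rejects only keys. If $S$ contains no block point, any $B$ is of type (b) or (d), and rejects only keys and block points.

Otherwise, let $j$ be the highest level of a key in $S$. Suppose first that some control point of level $j$ is missing from $S$. If all are missing, any $B$ that includes the key works. If not, let $i_0,i_0+1,\ldots,i_1$ be the first maximal run of numbers of control points of level $j$ present in $S$. The control point that follows $i_1$ cyclically is missing; note that $i_1=L_j$ forces $i_0>1$. Form $B$ from the key and the last $\min\{d-1,i_1-i_0+1\}$ points of the run, and complete it with arbitrary further elements of $S$ if necessary. The first run in $B$ also ends at $i_1$, so rule (a) rejects no point of $S$.

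Suppose next that all control points of level $j$ are present. If $S$ contains a member of $\mathcal F$ in a block of level $j$, take it as $B$. If not, $S$ avoids a member of $\mathcal G$ in each of these blocks, and hence a pattern. Take the switch and a word for this pattern as $B$. This proves the first statement.

Now assume 1)--3). Since $S$ contains the key of level $J$, a compression set cannot be of type (d), nor of types (a)--(c) with $j<J$. By 1), it cannot be of type (a) with $j=J$. By 2), types (a) and (b) with $j>J$ do not occur in $S$, and by 3) neither does type (c) with $j\ge J$. Only type (b) with $j=J$ remains.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:lower}}
Let $K=1024$, $\gamma=1/(32eK)$ and $\theta_j=K^{-j}/d$. At level $j$, give probability $\theta_j$ to each of the key and the switch, $32^{-j}/d$ to each symbol, and $\gamma\theta_jj^{-1/d}$ to each block point. The total is at most $\sum_{j\ge1}(K^{-j}+8^{-j}+2jK^{-j})<1/4$. Give the remainder to $o$. A pattern of level $j$ has probability
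\[
\epsilon_j=\gamma\,d\,j^{1-1/d}\theta_j=\gamma\,j^{1-1/d}K^{-j},
\]
and $\epsilon_j/K\le\epsilon_{j+1}\le\epsilon_j/2$. Choose $C_0$ so large that $m\ge C_0d\ln^2d$ implies $m\ge40$ and
\begin{equation}\label{eq:large}
m\,e^{-\frac12\sqrt{m/d}}\le\frac1{100},\qquad\Big\lfloor\log_K\frac{m}{16d\sqrt\ell}\Big\rfloor\ge\frac\ell{10}.
\end{equation}

We first show that, for every level $J$ with $m\theta_J\ge8$,
\begin{equation}\label{eq:level}
\Pr\{\Vs\ge\epsilon_J\}\ge\frac14\exp\Big(-8m\theta_{J+1}-2\min\big\{4m\epsilon_J,\ (m\theta_{J+1}/8)^d\big\}\Big).
\end{equation}
Let the samples arrive at the times of an independent Poisson process of rate one. Arrivals of different points then form independent Poisson processes. Let $\mathcal A$ be the event that, up to time $2m$, no key or switch of a level above $J$ arrives, and every block of level $J$ or above receives fewer than $d$ arrivals.

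If $X$ is Poisson with mean $\mu$, the derivative of $-\ln\Pr\{X<d\}$ with respect to $\mu$ is
\[
\frac{\mu^{d-1}/(d-1)!}{\sum_{i<d}\mu^i/i!}\le\min\Big\{1,\frac{\mu^{d-1}}{(d-1)!}\Big\}.
\]
Hence $-\ln\Pr\{X<d\}\le\min\{\mu,(e\mu/d)^d\}$. For a block of level $j$ the mean is at most $4d\gamma m\theta_jj^{-1/d}$. The $j$ blocks of this level therefore contribute at most $\min\{4m\epsilon_j,(m\theta_{j+1}/8)^d\}$ to $-\ln\Pr(\mathcal A)$. This quantity at least halves from each level to the next. The keys and switches contribute at most $8m\theta_{J+1}$. Thus $\Pr(\mathcal A)$ is at least the exponential in \eqref{eq:level}.

Condition on $\mathcal A$ and consider three exceptional events.
\begin{enumerate}
\item[(i)] More than $m$ samples arrive by time $m/2$. The conditioning only truncates counts from above and leaves arrival times uniform on $[0,2m]$. The conditional mean is thus at most $m/2$, and this event has probability at most $1/2$.
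\item[(ii)] The point $o$ arrives fewer than $m$ times by time $2m$. This is independent of $\mathcal A$ and, by Chebyshev's inequality, has probability at most $8/m\le1/5$.
\item[(iii)] The key or a control point of level $J$ has not arrived by time $m/2$. This is also independent of $\mathcal A$. Since $K^J\le m/d$, there are at most $m$ symbols at this level, and each is absent with probability at most $e^{-\frac12\sqrt{m/d}}$. By \eqref{eq:large}, the event has probability at most $2e^{-4}+1/100<1/20$.
\end{enumerate}
With conditional probability at least $1/4$, none of these occurs. The first $m$ samples then include all arrivals up to time $m/2$ and none after time $2m$. They satisfy 1)--3) of Proposition \ref{prop:construction}, which proves \eqref{eq:level}.

Now let $1\le u\le m\epsilon_1$, and put $\phi=d\,\ell^{1-1/d}u^{1/d}+u$. We choose $J$ according to the size of $u$.

If $u\le d\ell$, let $J$ be the largest integer with $m\theta_J\ge8u^{1/d}$. Since $u^{1/d}\le2\sqrt\ell$, \eqref{eq:large} gives $J\ge\ell/10$. As $m\theta_{J+1}<8u^{1/d}$, the exponent in \eqref{eq:level} is at least $-66u$. Moreover, $u\le d\,\ell^{1-1/d}u^{1/d}$, so
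\[
m\epsilon_J\ge\tfrac8{10}\,\gamma\,d\,\ell^{1-1/d}u^{1/d}\ge\gamma\phi/3 .
\]

If $u>d\ell$, let $J$ be the largest level with $m\epsilon_J\ge u$. Then $d/m\le\epsilon_J\le e^{-J}$, so $J\le\ell$ and $m\theta_J\ge u/(\gamma d\ell)\ge8$. Also $m\theta_{J+1}\le m\epsilon_{J+1}/\gamma<u/\gamma$ and $m\epsilon_J<Ku$. The exponent in \eqref{eq:level} is therefore at least $-8(K+1/\gamma)u$. Since $d^{1/d}\le2$, we have $\phi\le3u$, and again $m\epsilon_J\ge\gamma\phi/3$.

In both cases $\Pr\{\Vs\ge\gamma\phi/(3m)\}>e^{-C_1u}$ for a universal constant $C_1$, which we take to be at least $1/\epsilon_1=K/\gamma$. For $C_1\le b\le m$ we may set $u=b/C_1$. Then $\phi\ge m\rho(m,\beta)/C_1$, and the theorem follows with $c=\gamma/(3C_1)$.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:vclower}}
Let $Z$ be the set of binary strings of length at most $2d-2$, including the empty string. Consider a string $w$ of length $2d-1$. If most of its digits are $1$, put in $\mathcal F$ the set of its $d$ shortest prefixes that are followed in $w$ by a $1$. Otherwise, put in $\mathcal G$ the set of its $d$ shortest prefixes that are followed by a $0$. Each family has at most $2^{2d-2}$ members.

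Given $S\subseteq Z$, build $w$ digit by digit, appending $1$ if the current prefix is in $S$ and $0$ if it is not. This yields a member of $\mathcal F$ contained in $S$ or a member of $\mathcal G$ disjoint from $S$. Hence $Z$ is a block. Apply the construction of Section \ref{sec:construction} to this block, with the single level $j=v$.

Every rejected set is empty, a single point or a pattern. Suppose that the rejected sets shatter $v+1$ points. These points lie in a common pattern, so two of them, $z$ and $z'$, belong to the same member of $\mathcal G$ in one block. The shorter one, say $z$, is a prefix of $z'$ and is followed in $z'$ by a $0$. Every member of $\mathcal G$ that contains $z'$ then contains $z$, which contradicts shattering. Thus the rejected sets, and their complements, have VC dimension at most $v$.

For large $m$, give probability $v^{-1/d}/(8m)$ to each block point, divide probability $1/2$ equally among the key and the control points, and give the remainder to $o$. A given set of $d$ block points appears among the samples with probability at most $8^{-d}/v$. Some member of $\mathcal F$ therefore appears with probability at most $4^{d-1}8^{-d}\le1/16$. The key and all control points appear with probability tending to one as $m\to\infty$. Since each pattern has probability $d\,v^{1-1/d}/(8m)$, Proposition \ref{prop:construction} concludes the proof.
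\end{proofof}

\begin{proofof}{Theorem \ref{thm:free}}
Let $K=1024$ and $J=\lfloor\log_K(m/d)\rfloor$, so that $J\ge\ell/10$ by \eqref{eq:large}. We choose $\PP$ at random. Independently in each block of level $J$, declare a uniformly random set of $d-1$ points \emph{active}, and give each active point probability $1/m$. Give probability $32^{-J}/d$ to the key and to each control point of level $J$. The total is at most $JK^{-J}+8^{-J}<1$, and the remainder goes to $o$.

Conditions 2) and 3) of Proposition \ref{prop:construction} hold with probability one. Condition 1) fails with probability at most $me^{-\sqrt{m/d}}\le1/100$. When it holds, let $\Pi$ be the pattern rejected by the compression set that the rule returns. When it fails, let $\Pi$ be the first pattern of level $J$, in a fixed enumeration, that contains no sample. In both cases $\Pi$ contains no sample and depends only on the samples and on the randomization of the rule. Let $X$ be the number of active points in $\Pi$.

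Condition on the samples and on this randomization, and consider a block in which $i$ distinct points were observed. All choices of active points that include the observed ones have the same likelihood. The remaining $d-1-i$ active points are thus a uniformly random subset of the $2d-1-i$ unobserved points. Since $\Pi$ contains $d$ of the latter, it contains in expectation at least half of the unobserved active points. Therefore
\[
\EE X\ge\tfrac12J(d-1)(1-1/m)^m\ge J(d-1)/8 .
\]
As $X\le J(d-1)$, it follows that $\Pr\{X>J(d-1)/16\}\ge1/15$. Hence, with probability at least $1/15-1/100>1/20$,
\[
V_I\ge\frac Xm>\frac{J(d-1)}{16m}\ge\frac{d\,\ell}{320\,m}.
\]
This probability is an average over the random measure $\PP$, so the bound holds for at least one of its realizations.
\end{proofof}

\section*{Appendix C: Proofs of Section \ref{sec:opt}}

\begin{proofof}{Corollary \ref{cor:opt}}
Part 1) is Theorem \ref{thm:upper}. For part 2), write $g(x,\delta)=a(\delta)^Tx+a_0(\delta)$. Each hypothesis is the preimage under $(a,a_0)$ of a homogeneous half-space of $\mathbb R^{n_x+1}$. The VC dimension is thus at most $n_x+1$, and Theorem \ref{thm:vc} applies.

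For part 3), enumerate the hypotheses of the map in Theorem \ref{thm:lower} as $H^1,H^2,\ldots$, and put $p_n=(1/n,1/n^2)$. Let $\mathcal X_\delta$ be the convex hull of the points $(0,0)$, $(0,1)$, $(1/2,1)$ and of those $p_n$ for which $\delta\in H^n$. This is the convex hull of a compact set, so it is compact, and it contains a fixed triangle. All its generators lie in the convex set $\{(s,t):t\ge s^2\}$, of which every $p_n$ is an extreme point. Hence $p_n\in\mathcal X_\delta$ if and only if $\delta\in H^n$.

Let $g(x,\delta)$ be the Euclidean distance from $x$ to $\mathcal X_\delta$, which is convex in $x$. Let $x_d$ return $p_n$ whenever $G_d$ returns $H^n$. Then $\{\delta:g(p_n,\delta)\le0\}=H^n$, so the compression sets and their errors are those of $G_d$.
\end{proofof}

\end{document}
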